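# Online Adversarial Calibration with Informative Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Against arbitrary binary outcomes, the cumulative calibration error of any forecaster must grow faster than $T^{0.58}$. We show that any amount of information in the covariates makes this error polylogarithmic. Suppose the data distribution shifts adversarially, except that some classifier keeps its true and false positive rates on opposite sides of a gap of width $\delta$. We give a simple forecaster with cumulative error $O(\delta^{-2}\log^2 T)$, and prove that this rate is optimal in both $\delta$ and $T$ for large $T$. Even on i.i.d. data, forecasting the true probabilities incurs error of order $\sqrt T$ or more. Polylogarithmic error remains achievable when recalibrating any expert, such as online Platt scaling, at an arbitrarily small cost in Brier score. For smooth scores we find the optimal tradeoff up to logarithms. Finally, with $K$ classes and a positive confusion matrix, the minimax error is $\Theta(\log^K T)$ if the matrix has rank $K$, and $\Omega(\sqrt T)$ otherwise.

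## 1. Introduction

Post-hoc calibration starts from a trained model $f:\mathcal X\to[0,1]$ that separates the two classes reasonably well, but whose scores cannot be read as probabilities. In the online version, points $(x_t,y_t)\in\mathcal X\times\{0,1\}$ arrive one at a time, and we must issue a forecast $p_t$ before seeing $y_t$. The residual at a value $v$ and the cumulative calibration error are

$$R_T(v):=\sum_{t\le T:\,p_t=v}(y_t-v),\qquad \mathcal E_T:=\sum_v|R_T(v)|. \tag{1}$$

Thus $\mathcal E_T/T$ is the usual $\ell_1$-calibration error. It involves no binning, so it upper bounds the binned versions.

Foster and Vohra (1998) showed that randomized forecasts can be calibrated on every outcome sequence. Their classical rate is $\mathcal E_T=O(T^{2/3})$. Following Qiao and Valiant (2021) and Dagan et al. (2025), Noarov (2026) proved that the optimal rate is $T^{c^*+o(1)}$, where $0.58<c^*<0.61$. Covariates enter this theory through an expert whose accuracy is to be preserved (Kuleshov and Ermon, 2017; Foster and Hart, 2023). Gupta and Ramdas (2023) asked whether informative covariates can make adversarial calibration practical. They built an expert by online Platt scaling (OPS), and calibeat it by tracking (TOPS) or hedging (HOPS). Okoroafor et al. (2024), Chen et al. (2026), and Hu et al. (2026) have since improved the guarantees.

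In these guarantees the covariates never help calibration, since they only supply a second objective to meet. Yet the premise of post-hoc calibration is that $f$ knows something about $y$. We therefore ask:

> **(Q1)** How well can one calibrate against an adversary when the base model is better than chance?

> **(Q2)** How much of an expert's accuracy must be given up to get there?

We answer (Q1) with matching upper and lower bounds for any number of classes. For (Q2), an arbitrarily small amount suffices. Table 1 collects the results.

| Assumption | Calibration error $\mathcal E_T$ | Total excess Brier loss | Source |
|---|---|---|---|
| None | $O(T^{3/4})$ | $O(T^{3/4})$ | Gupta and Ramdas (2023) |
| None | $O(T^{2/3})$ | $O(T^{1/3})$ | Hu et al. (2026) |
| None | $T^{c^*+o(1)}$ | no expert | Noarov (2026) |
| Edge $\delta$ | $\Theta(\delta^{-2}\log^2T)$ | no expert | Theorems 2.1, 2.2 |
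| Any fixed edge | $\widetilde O(\epsilon^{-2})$ | $\epsilon T+O(\log T)$ | Theorem 3.1 |
| Label shift, smooth scores | $\widetilde\Theta(\epsilon^{-2})$ | $O(\epsilon^2T)$, for $\epsilon\ge T^{-1/3}$ | Corollary 3.3, Theorem 3.4 |
| $K$ classes, positive and full rank | $\Theta(\log^KT)$ | no expert | Theorem 4.1 |

*Table 1. Cumulative rates. Tildes hide logarithmic factors.*

### 1.1. Online adversarial calibration with an edge

At time $t$, the forecaster announces a possibly randomized map $m_t:\mathcal X\to[0,1]$. Nature sees $m_t$ and the entire past, and chooses a law $\mathbb P_t$ for $(x_t,y_t)$. The pair is drawn, and the forecast is $p_t=m_t(x_t)$, computed with fresh randomness.

Let $h:\mathcal X\to\{0,1\}$ be a classifier, for instance $f$ thresholded at some level. We say that $h$ has **edge** $\delta>0$ if there are known $\alpha,\beta\in[0,1]$ with $\alpha-\beta\ge\delta$ such that, at all times,

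$$\mathbb P_t(h(x_t)=1\mid y_t=1)\ge\alpha,\qquad \mathbb P_t(h(x_t)=1\mid y_t=0)\le\beta. \tag{2}$$

A condition is void if its label has probability zero. In particular, (2) allows every label sequence. It also allows any covariate or regression-function drift under which sensitivity and specificity both stay above, say, 51%.

A special case is **adversarial label shift**. Here nature picks $y_t$, and then $x_t$ is drawn from a fixed law $P_{y_t}$ (compare Wu et al., 2021). In this case (2) holds with $\delta$ equal to the total variation distance between $P_0$ and $P_1$. The classical calibration game is the case $P_0=P_1$.

Section 2 presents the forecaster and its optimality, Section 3 adds an expert, and Section 4 treats multiple classes. Proofs are in Appendix A.

### 1.2. An illustrative example

Let the labels be fair coins, and let $h$ be correct with probability $0.6$ on each class. The true conditional probabilities are $0.4$ and $0.6$. Forecasting them makes each residual a random walk, so $\mathcal E_T$ has order $\sqrt T$.

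Now forecast only $0.45$ and $0.55$, as follows.

- If $R(0.45)<0$, forecast $0.45$.
- Otherwise, if $R(0.55)>0$, forecast $0.55$.
- Otherwise, forecast $0.45$ when $h=0$ and $0.55$ when $h=1$.

In every case, the residual being updated drifts toward zero at rate $0.05$, so the residuals stay bounded in probability. Only the third case uses the covariate. That is the case in which a classical forecaster would hedge by tossing a coin.

## 2. Steering the residuals

Write $\sigma$ for the sigmoid function and let $\operatorname{sgn}(0)=1$. Set $s=\delta/4$. We use a grid that is uniform on the logit scale, and a potential:

$$V_t:=\{\sigma(js):j\in\mathbb Z,\ |j|\le\lceil(\log t)/s\rceil\},\qquad \Phi_t:=\sum_v\big(2\cosh(sR_t(v))-2\big). \tag{3}$$

Let $\Phi_t(v,y)$ be the value that $\Phi_t$ would take if $p_t=v$ and $y_t=y$. Define

$$b(v):=\Phi_t(v,1)-\Phi_t(v,0),\qquad q(v):=\sigma\big(\operatorname{logit}v-s\operatorname{sgn}R_{t-1}(v)\big),$$

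and $\omega(v):=|b(v)|\sqrt{q(v)(1-q(v))}$. We call $q(v)$ the target. It is an outcome frequency that would pull the residual at $v$ toward zero.

> **Algorithm 1 (Steering), at time $t$.**
>
> 1. If $b(\min V_t)\le0$, forecast $\min V_t$. Otherwise, if $b(\max V_t)\ge0$, forecast $\max V_t$.
> 2. If neither holds, find adjacent $v<w$ in $V_t$ with $b(v)>0\ge b(w)$, and set $a=\omega(v)/(\omega(v)+\omega(w))$. Forecast $w$ with probability
> $$a+a(1-a)\Big(h(x_t)-\frac{\alpha+\beta}2\Big),$$
> and forecast $v$ otherwise.

Bisection finds $v$ and $w$ with $O(\log|V_t|)$ evaluations of $b$. The horizon need not be known.

### 2.1. Polylogarithmic worst-case calibration error

Throughout, $\gamma\in(0,1)$ is a failure probability and $L_T:=\log(3(T+1)^4/\gamma)$.

**Theorem 2.1.** *Suppose $h$ has edge $\delta$. With probability at least $1-\gamma$, steering satisfies*

$$\mathcal E_T\le\Big(\frac{8\log T}{\delta}+3\Big)\frac{4L_T}{\delta}\qquad\text{for all }T\ge1.$$

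*Also, $\mathbb E[\mathcal E_T]=O(\delta^{-2}\log^2T)$ for $T\ge2$.*

Several ingredients are borrowed. Hedging across a sign change is due to Foster (1999), and forecasting so as to hold down a potential is defensive forecasting (Vovk et al., 2005). The hyperbolic cosine comes from balancing games (Spencer, 1977), and was used for calibration by Gupta et al. (2022). Dwivedi et al. (2019) showed that a small restoring bias can give polylogarithmic discrepancy. The new step is that a noisy classifier supplies such a bias for both labels at once, wherever the sign change lies.

The closest calibration result is the power of two choices of Gupta and Ramdas (2022). Their forecaster announces two nearby values and is scored on the one closer to the outcome. Its average error is $O(1/T)$ beyond a fixed slack. Steering announces a single value and needs no slack. Qiao and Zheng (2024) obtain polylogarithmic bounds for i.i.d. fair coins, in the weaker sense of distance to calibration. The guarantees of Liu et al. (2026) and Huang et al. (2026) improve on benign streams, down to order $\sqrt T$.

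### 2.2. A matching lower bound

Theorem 2.1 multiplies the number of grid points by the largest excursion of a single residual. This looks wasteful, because large excursions are rare and a forecaster can try to repair them. Nevertheless, no forecaster does better.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Suppose $|\log(dP_1/dP_0)|\le\Lambda$, where $T^{-1/50}\le\Lambda\le(\log T)/1200$. Under adversarial label shift, nature can force any forecaster, even one that knows $P_0$, $P_1$ and $T$, to incur*

$$\mathbb E[\mathcal E_T]\ge c\,\Lambda^{-2}\log^2T.$$

For $\delta\le1/2$, a binary covariate that equals the label with probability $(1+\delta)/2$ has edge $\delta$ and admits $\Lambda=3\delta$. So for $\alpha,\beta=(1\pm\delta)/2$, **the minimax error is $\Theta(\delta^{-2}\log^2T)$** once $T$ exceeds $\delta^{-50}$ and an absolute constant. Likewise, every fixed pair $P_0\ne P_1$ with bounded log-likelihood ratio has minimax error $\Theta(\log^2T)$. The constants are large and we have not optimized them.

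Nature's strategy is positive feedback. It raises the label frequency by one step whenever the total residual has risen by order $(\log T)/\Lambda$, and lowers it after an equal fall. Large deviations force many such moves, and each move adds to a quantity that is bounded by a multiple of the calibration error. At the end we use the early-stopping idea of Qiao and Valiant (2021).

### 2.3. Removing randomization and prior knowledge

**No hedging.** Under label shift with known atomless $P_0,P_1$, steering can be made deterministic. A randomized map into a finite set can be replaced by a deterministic map with the same output law under each of finitely many atomless measures (Dvoretzky et al., 1951).

If the score has a continuous law with increasing likelihood ratio, the replacement is explicit. Forecast $w$ above a threshold and $v$ below it, choosing the threshold to preserve the probability of $w$ under $P_0$. By the Neyman–Pearson lemma, the probability of $w$ under $P_1$ does not decrease, which is all that the proof needs. The counterexample of Oakes (1985) does not apply, because nature fixes $y_t$ before $x_t$ is drawn.

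**Unknown distributions.** Under label shift, it is enough to know that the two laws of $f(x)$ are at Kolmogorov distance at least $\delta$. Forecast the majority label so far until each class has appeared $N=O(\delta^{-2}\log(4/\gamma))$ times. This contributes at most $2N+1$ to $\mathcal E_T$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the first $N$ scores of each class estimate both distribution functions within $\delta/8$, with probability $1-\gamma$. They then give a threshold classifier and valid $\alpha,\beta$ with edge $\delta/2$, and steering can begin.

### 2.4. Limitations of calibration alone

Theorem 2.1 needs (2). If (2) is in doubt, one can switch to a worst-case forecaster the first time the bound is violated. This adds at most the bound plus one to that forecaster's error.

Steering also does not report its best estimate of $\Pr(y_t=1\mid x_t)$. Calibration error is known to reward such behavior (Haghtalab et al., 2024), and Theorem 2.1 shows that the reward can be very large. A small online calibration error is therefore weak evidence of good forecasts unless it comes with an accuracy guarantee. We provide one next.

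## 3. Steering an expert forecaster

Let an expert issue forecasts $r_t$ that depend on the past and on $x_t$. The excess Brier loss is

$$\mathrm{Reg}_T:=\sum_{t\le T}\big[(y_t-p_t)^2-(y_t-r_t)^2\big].$$

### 3.1. Arbitrary experts

**Theorem 3.1.** *Suppose (2) holds, and let $\epsilon\in(0,1)$. For every expert, there is a forecaster such that, with probability at least $1-\gamma$, for all $T$,*

$$\mathcal E_T\le C\epsilon^{-2}\log^2\frac{2T}{\epsilon\gamma},\qquad \mathrm{Reg}_T\le\epsilon T+2L_T.$$

*The constant $C$ depends only on $\alpha$ and $\beta$.*

This is the case $K=2$ of Theorem 4.1(a). The expert may already use all the information in $h$. With OPS as the expert and $\epsilon$ fixed, the accuracy guarantee has the same form as that of HOPS. The average calibration error, however, is $O(\log^2T/T)$, in place of $\epsilon/2+O(1/\sqrt T)$. With TOPS as the expert, the forecaster also calibeats OPS up to $\epsilon$.

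### 3.2. Experts that leave some information unused

The cost becomes quadratic if the expert sees only a coarse summary of the covariate. Let $z_t$ be a finitely-valued function of $x_t$, and let $r_t$ depend only on $z_t$ and the past. We say that $h$ has **conditional edge** $\epsilon$ if (2) holds given each value $z$ of $z_t$, with known $\alpha(z)-\beta(z)\ge\epsilon$.

Let $\mathrm{Reg}^{\log}_T$ denote the excess log-loss. Run Algorithm 1 with $s=\epsilon/4$, with $\alpha(z_t),\beta(z_t)$, and with two terms added to the potential (3):

$$U_t:=\exp\big(\mathrm{Reg}_t-ts^2/4\big),\qquad U'_t:=\exp\big(\tfrac12\mathrm{Reg}^{\log}_t-ts^2/4\big). \tag{4}$$

**Theorem 3.2.** *Suppose $h$ has conditional edge $\epsilon$. With probability at least $1-\gamma$, for all $T$, the bound of Theorem 2.1 holds with $\delta=\epsilon$, and*

$$\max\{\mathrm{Reg}_T,\mathrm{Reg}^{\log}_T\}\le\epsilon^2T/32+2L_T.$$

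*The same bounds hold in expectation with $L_T$ replaced by $\log(2(T+1)^2+2)$.*

A continuous score supplies a conditional edge through its position inside a bin. Call a label shift model **smooth** if the score $f(x)$ has known class-conditional densities $\rho_0,\rho_1$ on a compact interval, each $\log\rho_y$ is Lipschitz, and $\log(\rho_1/\rho_0)$ has slope bounded below by a positive constant.

**Corollary 3.3.** *In a smooth label shift model, let the expert apply uniformly Lipschitz maps to the score. For all sufficiently small $\epsilon$ and all $T\ge2$, a deterministic forecaster achieves*

$$\mathbb E[\mathcal E_T]=O(\epsilon^{-2}\log^2T),\qquad \mathbb E[\mathrm{Reg}_T]=O(\epsilon^2T+\log T).$$

OPS is such an expert when its parameters are bounded and the scores lie in $[0.01,0.99]$.

### 3.3. Optimality of the tradeoff

Let $u_t$ be i.i.d. uniform on $[1/4,3/4]$, let $y_t\sim\mathrm{Ber}(u_t)$, and let the score and the expert both equal $u_t$. This stream belongs to the smooth model with $\rho_1(u)=4u$ and $\rho_0(u)=4(1-u)$.

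**Theorem 3.4.** *Let $\epsilon\le1/100$ and $T\ge\epsilon^{-3}$. Suppose a forecaster has $\mathbb E[\mathrm{Reg}_T]\le\epsilon^2T$ on this stream. Then $\mathbb E[\mathcal E_t]\ge1/(4000\epsilon^2)$ for some $t\le T$. Under adversarial label shift with the same densities, nature can force $\mathbb E[\mathcal E_T]\ge1/(8000\epsilon^2)$.*

So in this model, for excess loss between $T^{1/3}$ and a small multiple of $T$, the optimal tradeoff is

$$(\text{calibration error})\times(\text{excess loss})=\widetilde\Theta(T).$$

Its endpoint $(T^{2/3},T^{1/3})$ is the assumption-free optimum of Hu et al. (2026). Our stream is a continuous version of the hard instance used by them and by Collina et al. (2026).

## 4. Steering with multiple classes

Let $y_t\in\{1,\dots,K\}$, and let forecasts be probability vectors. In (1), use $R_T(v)=\sum_{t\le T:p_t=v}(e_{y_t}-v)$ and $\mathcal E_T=\sum_v\|R_T(v)\|_1$. This measures calibration of the entire vector. The Brier loss is $\|e_y-p\|_2^2$.

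Let $h$ map $\mathcal X$ onto $\{1,\dots,M\}$. We replace (2) by the promise that, under $\mathbb P_t$, the law of $h(x_t)$ given $y_t=j$ lies in a known nonempty closed convex set $\mathcal C_j$. A $K\times M$ confusion matrix is **admissible** if its $j$th row lies in $\mathcal C_j$ for every $j$. Under label shift, each $\mathcal C_j$ is a single point.

**Theorem 4.1.** *The following hold, with constants depending only on $\mathcal C_1,\dots,\mathcal C_K$.*

*(a) Suppose every admissible matrix has rank $K$. For every expert and $\epsilon\in(0,1)$, there is a forecaster such that, with probability at least $1-\gamma$, for all $T$,*

$$\mathcal E_T\le C\Big(\frac1\epsilon\log\frac{2T}{\epsilon\gamma}\Big)^K,\qquad \mathrm{Reg}_T\le\epsilon T+2L_T.$$

*Also, $\mathbb E[\mathcal E_T]=O(\log^KT)$ for fixed $\epsilon$.*

*(b) If some admissible matrix has only positive entries, nature can force $\mathbb E[\mathcal E_T]=\Omega(\log^KT)$.*

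*(c) If some admissible matrix has rank less than $K$, an i.i.d. stream forces $\mathbb E[\mathcal E_T]=\Omega(\sqrt T)$.*

Parts (a) and (c) say exactly when polylogarithmic error is possible. Full rank is also the usual condition for identifying a label shift (Lipton et al., 2018). By diagonal dominance, it holds whenever the recall of every class is promised to be at least 51%.

The proof of (a) uses the minimax approach to calibration (Hart, 2022) and a noisy form of the splitting lemma (Aumann and Maschler, 1995). The resulting forecaster solves a convex program of size exponential in $K$ at each step.

## 5. Summary

A classifier with any fixed edge reduces the cumulative error of adversarial calibration from a power of $T$ to $\log^2T$, or to $\log^KT$ with $K$ classes and full rank. These rates are optimal. They can be attained while keeping almost all of an expert's accuracy, and, for binary label shift with known continuous scores, without randomization.

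Three questions remain. We do not determine the rate for horizons shorter than a fixed power of $1/\delta$. Our polylogarithmic lower bounds use an adaptive adversary and bounded likelihood ratios, so oblivious adversaries or Gaussian scores may permit smaller powers of $\log T$. Finally, we do not know whether the dependence on $\epsilon$ in Theorem 3.1 is optimal.

## A. Proofs

### A.1. Binary upper bounds

For $y\sim\mathrm{Ber}(q)$ and real $\eta$, differentiating in $\eta$ gives

$$\log\mathbb E\,e^{\eta(y-p)}=\int_0^\eta\big(\sigma(\operatorname{logit}q+r)-p\big)\,dr. \tag{5}$$

**Lemma A.1 (Drift lemma).** *Let $\eta>0$, $R\in\mathbb R$, $v\in(0,1)$, and $y\sim\mathrm{Ber}(q)$ with $q=\sigma(\operatorname{logit}v-\eta\operatorname{sgn}R)$. Then*

$$\mathbb E[2\cosh(\eta(R+y-v))]\le2\cosh(\eta R)+e^\eta-1.$$

*Proof.* By (5), $\mathbb E\,e^{\eta\operatorname{sgn}(R)(y-v)}\le1$. So the term $e^{\eta|R|}$ does not grow in expectation. The term $e^{-\eta|R|}\le1$ is multiplied by at most $e^\eta$. ∎

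**Lemma A.2 (Growth lemma).** *Suppose $\Phi_t\ge0$, $\Phi_0\le2$, and*

$$\mathbb E[\Phi_t\mid\text{past}]\le(1+1/t)\Phi_{t-1}+1. \tag{6}$$

*Then $\mathbb E\log(\Phi_T+2)\le\log(2(T+1)^2+2)$. With probability at least $1-\gamma$, we have $\log(\Phi_T+2)\le L_T$ for all $T\ge1$.*

*Proof.* Induction gives $\mathbb E\Phi_T\le2(T+1)^2$, and Jensen's inequality gives the first claim. By Markov's inequality, $\Phi_T>2(T+1)^4/\gamma$ has probability at most $\gamma/(T+1)^2$. Sum over $T$. ∎

**Proof of Theorems 2.1 and 3.2.** We prove Theorem 3.2, writing $\delta=\epsilon$. For Theorem 2.1, delete $U$, $U'$ and $z_t$.

The potential dominates each of its terms, so

$$s|R_T(v)|,\ \ \log U_T,\ \ \log U'_T\ \le\ \log(\Phi_T+2).$$

Also $|V_T|\le8(\log T)/\delta+3$. By Lemma A.2, it therefore suffices to prove (6). Condition on the past and on $z_t$, and write $r=r_t$.

*Step 1: the targets are safe.* Let $\bar\Phi(v)$ be the mean of $\Phi_t(v,y)$ for $y\sim\mathrm{Ber}(q)$, where $q=q(v)$. We claim that

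$$\bar\Phi(v)\le\Phi_{t-1}+1. \tag{7}$$

Lemma A.1 handles the hyperbolic cosine, so it remains to show that $U$ and $U'$ do not grow in expectation. By Hoeffding's lemma,

$$\log\mathbb E\,e^{(y-v)^2-(y-r)^2}\le(q-v)^2-(q-r)^2+\tfrac12(r-v)^2\le2(q-v)^2\le s^2/8.$$

For the log-loss, Cauchy–Schwarz and $|q-v|\le v(1-v)(e^s-1)$ give

$$q\sqrt{\frac rv}+(1-q)\sqrt{\frac{1-r}{1-v}}\le\Big(1+\frac{(q-v)^2}{v(1-v)}\Big)^{1/2}\le e^{s^2/4}.$$

The factor $e^{-s^2/4}$ in (4) absorbs both, which proves (7).

*Step 2: the endpoints.* Suppose $v=\min V_t$ and $b(v)\le0$. Then $\Phi_t\le\Phi_t(v,0)$ and $v\le1/(t+1)$. When $y_t=0$, the quantity $2\cosh(sR(v))$ is multiplied by at most $e^{sv}\le1+1/(2t)$. The terms $U$ and $U'$ are multiplied by at most $e^{v^2}$ and $(1-v)^{-1/2}$, both of which are at most $1+1/t$. Hence (6) holds. The upper endpoint is symmetric.

*Step 3: the sign change.* Since $y$ is binary,

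$$\Phi_t(p,y)=\bar\Phi(p)+b(p)(y-q(p)).$$

By (7), it suffices to show that the last term has nonpositive mean given either label. If $b(w)=0$, then $a=1$ and the term vanishes. Otherwise, let $\pi_y$ be the probability of forecasting $w$ given $y_t=y$. Let $d=\operatorname{logit}q(w)-\operatorname{logit}q(v)$, so that $d\le3s$. The two required inequalities are

$$\frac{\pi_1}{1-\pi_1}\ge\frac{b(v)(1-q(v))}{|b(w)|(1-q(w))}=\frac a{1-a}e^{d/2},\qquad 
\frac{\pi_0}{1-\pi_0}\le\frac{b(v)q(v)}{|b(w)|q(w)}=\frac a{1-a}e^{-d/2}.$$

By (2), $\pi_1\ge a+a(1-a)\delta/2$ and $\pi_0\le a-a(1-a)\delta/2$. Therefore

$$\frac{\pi_1}{1-\pi_1}\ge\frac a{1-a}\cdot\frac{1+(1-a)\delta/2}{1-a\delta/2}\ge\frac a{1-a}(1+\delta/2),$$

and in the same way $\frac{\pi_0}{1-\pi_0}\le\frac a{1-a}(1+\delta/2)^{-1}$. Finally, $e^{d/2}\le e^{3\delta/8}\le1+\delta/2$ for $\delta\le1$. ∎

**Proof of Corollary 3.3.** Split the score interval into equal cells of small width $\Delta$. Let $z_t$ be the cell containing the score $u$, and let $h$ indicate the upper half of that cell. Given the cell and either label, the density of $u$ is within a factor $1+O(\Delta)$ of uniform.

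Under $P_0$, the mean of $\rho_1/\rho_0$ over the upper half is at least $1+\Omega(\Delta)$ times its value at the midpoint. Its mean over the lower half is at most that value. Hence the odds of $h=1$ under $P_1$ are at least $1+\Omega(\Delta)$ times those under $P_0$. Both probabilities are $1/2+O(\Delta)$, so the conditional edge is $\Omega(\Delta)$. Choose $\Delta=\Theta(\epsilon)$ to make it at least $\epsilon$.

Apply Theorem 3.2 to the expert $\bar r_t$ that averages the given map $r_t(u)$ uniformly over the cell. By convexity, $(y-\bar r_t)^2$ is at most the uniform average of $(y-r_t(u))^2$. This function varies by $O(\Delta)$ over the cell. So its uniform average differs from its conditional mean given $(z_t,y_t)$ by $O(\Delta^2)$. This proves the bounds. The threshold rule of Section 2.3, applied in each cell, makes the forecaster deterministic. ∎

### A.2. Binary lower bounds

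**Lemma A.3 (Early stopping; Qiao and Valiant, 2021).** *From any stopping time $\tau\le T$, nature can ensure $\mathcal E_T\ge\mathcal E_\tau/2$. With $K$ classes, it can ensure $\mathcal E_T\ge\mathcal E_\tau/(2K)$.*

*Proof.* The positive residuals or the negative residuals carry at least half of $\mathcal E_\tau$. Playing only ones, or only zeros, prevents that half from shrinking. With $K$ classes, choose the heaviest coordinate and sign, and then play that class always or never. ∎

**Lemma A.4 (Feedback lemma).** *Let $Q=T^{1/50}$ and $\ell=\log Q$, and suppose $1/Q\le\Lambda\le\ell/24$. Consider a game in which nature picks $\theta_t\in[-5\ell,-3\ell]$ based on the past. Suppose that the probability $q_t$ of $y_t=1$, given the past, $x_t$ and $p_t$, always satisfies $|\operatorname{logit}q_t-\theta_t|\le\Lambda$. Then nature has a strategy with $q_t\le Q^{-3}$, and a stopping time $\tau\le\sqrt T$, such that*

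$$\mathbb E[\mathcal E_\tau]\ge\ell^2/(384\Lambda^2).$$

*Proof.* Set

$$D=4\Lambda,\qquad n=\lfloor\ell/D\rfloor-1,\qquad g=\ell/(3D),\qquad\lambda=Q^{-5}/4.$$

The assumptions give $Q>10$, $g\ge2$, $n\ge\ell/(2D)$, and $n,g\le Q^2$. Also $\sigma'\ge\lambda$ on $[-5\ell,-3\ell]$.

*The strategy.* Let $S_t=\sum_{i\le t}(y_i-p_i)$ and $k_0=0$. Nature plays $\theta_t=-4\ell+k_{t-1}D$, and then sets

$$k_t=\begin{cases}k_{t-1}+1&\text{if }S_t\ge(k_{t-1}+1)g,\\ k_{t-1}-1&\text{if }S_t\le(k_{t-1}-1)g,\\ k_{t-1}&\text{otherwise.}\end{cases}$$

By induction, $|S_t-k_tg|<g$. Let $\tau$ be the first time that $|k_t|=n$, capped at $\lfloor\sqrt T\rfloor$. Up to time $\tau$, the interval $[\theta_t-2D,\theta_t+2D]$ lies in $[-5\ell,-3\ell]$. In particular, $q_t\le Q^{-3}$.

Suppose for contradiction that $\mathbb E[\mathcal E_\tau]<ng/4$. If $|k_\tau|=n$, then $\mathcal E_\tau\ge|S_\tau|\ge ng$. This event therefore has probability less than $1/4$, and so

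$$\mathbb E[\tau]\ge\tfrac34\lfloor Q^{25}\rfloor. \tag{8}$$

Let $\kappa(p)$ be an integer in $[-n,n]$ nearest to $(\operatorname{logit}p+4\ell)/D$, with $\kappa(0)=-n$ and $\kappa(1)=n$. Call round $t\le\tau$ *far* if $\kappa(p_t)\ne k_{t-1}$, and a *move* if $k_t\ne k_{t-1}$. Let $F$ and $N$ count the far rounds and the moves.

*Step 1: far rounds and moves are few.* Put $G_t=k_tS_t-gk_t^2/2$. Then

$$G_t-G_{t-1}=k_{t-1}(y_t-p_t)+(k_t-k_{t-1})\Big(S_t-g\,\frac{k_t+k_{t-1}}2\Big).$$

The last term is at least $g/2$ on a move, and zero otherwise. Both $G_\tau$ and $|\sum_{t\le\tau}\kappa(p_t)(y_t-p_t)|$ are at most $n\mathcal E_\tau$. Hence

$$\sum_{t\le\tau}(k_{t-1}-\kappa(p_t))(y_t-p_t)+\frac{gN}2\le2n\mathcal E_\tau.$$

On a far round, $\operatorname{logit}p_t$ is at least $2\Lambda$ away from $\theta_t$, in the direction of $\kappa(p_t)-k_{t-1}$. Thus $(k_{t-1}-\kappa(p_t))(q_t-p_t)\ge\Lambda\lambda$. Taking expectations gives $\Lambda\lambda\,\mathbb E[F]+g\,\mathbb E[N]/2\le n^2g/2$. Consequently,

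$$\mathbb E[F]\le2Q^{12},\qquad\mathbb E[N]\le Q^4. \tag{9}$$

*Step 2: the remaining rounds are few.* On a round that is not far, $u=\operatorname{logit}p_t$ satisfies $u\le0$ and $\operatorname{logit}q_t\ge u-D$. For $u\le0$ we have $\sigma(u+r)+\sigma(u-r)\ge2\sigma(u)$, because $\sigma'(u+r)\ge\sigma'(u-r)$ for $r\ge0$. So (5) gives, conditionally on the past, $x_t$ and $p_t$,

$$\log\mathbb E\,e^{3D(y_t-p_t)}\ge\int_{-D}^{2D}(\sigma(u+r)-\sigma(u))\,dr\ge\int_D^{2D}(\sigma(u+r)-\sigma(u))\,dr\ge D^2\lambda.$$

Let $\Psi_t=\exp(3D(S_t-k_tg))$, which lies in $(1/Q,Q)$. In each round, first update $S$ and then update $k$. The first update raises $\Psi$ by at least $D^2\lambda/Q\ge4Q^{-8}$ in expectation if the round is not far. It lowers $\Psi$ by at most $Q$ if the round is far. The second update matters only on a move, where it lowers $\Psi$ by at most $Qe^{3D}\le Q^2$. Summing and using (9),

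$$4Q^{-8}\,\mathbb E[\tau-F]\le Q+Q\,\mathbb E[F]+Q^2\,\mathbb E[N]\le4Q^{14}.$$

So $\mathbb E[\tau]\le3Q^{22}$, contradicting (8). Thus $\mathbb E[\mathcal E_\tau]\ge ng/4\ge\ell^2/(384\Lambda^2)$. ∎

**Proof of Theorem 2.2.** Draw $y_t\sim\mathrm{Ber}(\sigma(\theta_t))$ and $x_t\sim P_{y_t}$. By Bayes' rule, $\operatorname{logit}q_t=\theta_t+\log\frac{dP_1}{dP_0}(x_t)$. Apply Lemma A.4 and then Lemma A.3. ∎

**Proof of Theorem 3.4.** On the i.i.d. stream, $\mathbb E[\mathrm{Reg}_T]=\mathbb E\sum_t(p_t-u_t)^2$. So $\mathbb E\sum_t|p_t-u_t|\le\epsilon T$, and in expectation at most $T/4$ rounds have $|p_t-u_t|>2\epsilon$. We may assume $\mathbb E[\mathcal E_T]\le\epsilon T$, since $\epsilon T\ge\epsilon^{-2}$.

Partition $[0,1]$ into intervals of length at most $\epsilon$. Let $Z_k(t)$ be the sum of $R_t(v)$ over the $k$th interval, so that $\sum_k|Z_k(t)|\le\mathcal E_t$. Set $g=1/(100\epsilon)\ge1$. Call interval $k$ *heavy* at round $t$ if $|Z_k(t-1)|>g$. Let $N$ count the rounds whose forecast is not in a heavy interval.

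Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''=\mathbf 1_{[-2g,2g]}$. Then $|\varphi'|\le2g$ and $\varphi(z)\le2g|z|$. By convexity, the conditional expected increase of $\sum_k\varphi(Z_k)$ in round $t$ is at least $-2g|p_t-u_t|$. On a round counted by $N$, it is larger by at least $u_t(1-u_t)/2\ge3/32$. Hence

$$\tfrac3{32}\mathbb E[N]\le2g\,\mathbb E[\mathcal E_T]+2g\epsilon T\le4g\epsilon T,$$

which gives $\mathbb E[N]\le T/2$.

So in expectation, at least $T/4$ rounds have $u_t$ within $2\epsilon$ of a heavy interval. Given the past, there are at most $\mathcal E_{t-1}/g$ heavy intervals, and $u_t$ has density $2$. The conditional probability of this event is therefore at most $10\epsilon\mathcal E_{t-1}/g=1000\epsilon^2\mathcal E_{t-1}$. Averaging over $t$ proves the first claim, and Lemma A.3 gives the second. ∎

### A.3. Multiple classes

For positive probability vectors, define the metric

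$$d(u,v)=\max_j\log(u_j/v_j)-\min_j\log(u_j/v_j).$$

Note that $|u_j/v_j-1|\le e^{d(u,v)}-1$ for all $j$.

**Lemma A.5 (Splitting lemma).** *Let $\mathcal Q$ be a finite set containing a point within distance $r$ of every $u'$ with $d(u',u)\le r$. Then $u$ is a convex combination of points of $\mathcal Q$ within distance $2r$ of $u$.*

*Proof.* Otherwise, there is a vector $\phi$ with $\langle\phi,q\rangle>\langle\phi,u\rangle$ for all those points $q$. After subtracting a constant from $\phi$, we may assume $\langle\phi,u\rangle=0$. Let $u'_j\propto u_j\exp(-r\mathbf 1\{\phi_j>0\})$, and choose $q\in\mathcal Q$ within $r$ of $u'$. Then $d(q,u)\le2r$. Moreover, $q_i/u_i\le q_j/u_j$ whenever $\phi_i>0\ge\phi_j$. If $c$ lies between these two groups of ratios, then $\langle\phi,q\rangle\le c\langle\phi,u\rangle=0$, a contradiction. ∎

**Proof of Theorem 4.1(a), and of Theorem 3.1.** By compactness, there is $B\ge1$ such that every admissible matrix $A$ has a right inverse $A^+=A^\top(AA^\top)^{-1}$ whose rows have $\ell_1$-norm at most $B$. Set

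$$\rho=\epsilon/11,\qquad s=\rho/(8KB),\qquad\eta=s/(5K).$$

Let $V_t$ consist of the positive probability vectors $v$ for which each $\log(v_j/v_K)$ is a multiple of $s$, of absolute value at most $\log(K^2(t+1)/\rho)+1$. Fix a largest coordinate $j(v)$ of each $v$.

Round the expert to a finite $\rho$-net of the simplex in the Euclidean norm. This changes its loss by at most $3\rho$ per round. With $\mathrm{Reg}'_t$ the excess loss over the rounded expert, define

$$\Phi_t=\sum_v\sum_{j\ne j(v)}\big(2\cosh(\eta R_{t,j}(v))-2\big)+\exp\big(\tfrac12\mathrm{Reg}'_t-4\rho t\big).$$

The coordinates of $R_T(v)$ sum to zero. Hence

$$\mathcal E_T\le\frac{2K|V_T|}{\eta}\log(\Phi_T+2),\qquad\mathrm{Reg}_T\le11\rho T+2\log(\Phi_T+2).$$

Since $|V_T|=O\big((\epsilon^{-1}\log(2T/\epsilon))^{K-1}\big)$, it again suffices to ensure (6).

*Step 1: we may assume nature's law is known.* Let $\xi$ be the pair consisting of $h(x_t)$ and the rounded expert forecast. It takes finitely many values. The laws $P$ of $(\xi,y)$ that satisfy the promise form a compact convex set. The mean of $\Phi_t$ is bilinear in $P$ and the forecaster's randomized map from $\xi$ to $V_t$. By the minimax theorem, it is enough to find a suitable map for each $P$.

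Mix $P$, with weight $t/(t+1)$, with a permitted law that has uniform labels. Call the mixture $P'$. Its label probabilities satisfy $\pi_j\ge1/(K(t+1))$. As $\Phi_t\ge0$, we have $\mathbb E_P\Phi_t\le(1+1/t)\mathbb E_{P'}\Phi_t$. So it is enough to achieve $\mathbb E_{P'}\Phi_t\le\Phi_{t-1}+1/2$. We work under $P'$ from now on, and write $A$ for its confusion matrix.

*Step 2: targets.* For $j\ne j(v)$, set $q_j(v)=\sigma(\operatorname{logit}v_j-\eta\operatorname{sgn}R_{t-1,j}(v))$. Give the remaining mass to coordinate $j(v)$. The former coordinates change by a factor between $e^{-\eta}$ and $e^\eta$. The latter is at least $1/K$ and changes by at most $2\eta$. Hence $d(q(v),v)\le5K\eta=s$.

*Step 3: setting information aside.* Let $\nu_j$ be the law of $\xi$ given $y=j$, and let $\nu=K^{-1}\sum_j\nu_j$. Draw an independent $I\sim\mathrm{Ber}(\rho)$. If $I=0$, set $z=\xi$. If $I=1$, draw $z\sim\nu$ independently.

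Fix $z$ with $\nu(z)>0$. Since $\nu_j\le K\nu$,

$$f_j:=\Pr(I=1\mid z,y=j)=\frac{\rho\nu(z)}{(1-\rho)\nu_j(z)+\rho\nu(z)}\ge\frac\rho K,\qquad u_j:=\Pr(y=j\mid z)\ge\frac{\rho\pi_j}K.$$

Given $I=1$, $z$ and $y=i$, the law of $h$ is the $i$th row of $A$. So the variables $\psi_j=IA^+_{h,j}/f_j$ satisfy

$$\mathbb E[\psi_j\mid z,y=i]=\mathbf 1\{i=j\},\qquad\sum_j|\psi_j|\le KB/\rho=1/(8s). \tag{10}$$

*Step 4: realizing the targets.* By the lower bound on $u_j$, every $u'$ within $2s$ of $u$ is within $s$ of some $v\in V_t$, and hence within $2s$ of $q(v)$. Lemma A.5 gives a convex combination $u=\sum_v\lambda_vq(v)$ in which $|q_j(v)/u_j-1|\le e^{4s}-1\le8s$ whenever $\lambda_v>0$. Forecast $v$ with probability

$$\lambda_v\Big[1+\sum_j\Big(\frac{q_j(v)}{u_j}-1\Big)\psi_j\Big].$$

These numbers sum to one, and they are nonnegative by (10). Also by (10), $\Pr(p=v,y=j\mid z)=\lambda_vq_j(v)$. That is, given $z$ and $p=v$, the label has law exactly $q(v)$.

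*Step 5: the potential.* By Lemma A.1, the hyperbolic cosines grow in expectation by at most $K(e^\eta-1)\le1/2$.

For the last term, put $X(r)=\|e_y-p\|_2^2-\|e_y-r\|_2^2$. As $y$ varies, $X(r)$ ranges over an interval of length at most $2\sqrt2\|r-p\|_2$. Let $r$ be the expert forecast recorded in $z$, and let $q=q(p)$. Hoeffding's lemma gives

$$\log\mathbb E[e^{X(r)/2}\mid z,p]\le\tfrac12\|q-p\|_2^2-\tfrac12\|q-r\|_2^2+\tfrac14\|r-p\|_2^2\le\|q-p\|_2^2\le\rho.$$

The actual rounded forecast equals $r$ unless $I=1$, and $X\le2$ always. So the last term of the potential is multiplied in expectation by at most $(e^\rho+e\rho)e^{-4\rho}\le1$. This proves (6).

Under (2), every admissible $2\times2$ matrix has determinant of absolute value at least $\delta$. Theorem 3.1 follows. ∎

**Proof of Theorem 4.1(b).** Nature runs many copies of Lemma A.4 on class 1. It uses classes $2,\dots,K-1$ to force the copies onto disjoint sets of forecasts. Let $T$ be large, and let $Q,\ell$ be as in that lemma.

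Nature fixes a positive admissible matrix, and draws covariates that carry no information beyond $h$. It uses label probabilities proportional to $(e^{\theta_1},\dots,e^{\theta_{K-1}},1)$, with every $\theta_j\le-\ell/2$. The posterior $q$ of the label then has $q_K=1-o(1)$. So there is a constant $\Lambda>0$, depending only on the matrix, such that $\log q_j$ and $\operatorname{logit}q_j$ are within $\Lambda$ of $\theta_j$ for all $j<K$.

*The phases.* Let $c=(c_2,\dots,c_{K-1})$ range over a grid of spacing $5\Lambda$ in $[-\ell,-\ell/2]^{K-2}$. There are $J=\Theta(\ell^{K-2})$ such vectors, with $J=1$ when $K=2$. Define

$$B_c=\{v:|\log v_j-c_j|\le2\Lambda\text{ for }2\le j<K\},\qquad A_c=\{v\in B_c:v_1\le Q^{-2}\}.$$

The sets $B_c$ are disjoint. Nature runs one phase for each $c$. In that phase it sets $\theta_j=c_j$ for $2\le j<K$. It chooses $\theta_1$ and the end of the phase by Lemma A.4, applied to the outcomes $\mathbf 1\{y_t=1\}$ and the forecasts $p_{t,1}\mathbf 1\{p_t\in A_c\}$.

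The error $\widetilde{\mathcal E}_c$ of this binary game has mean $\Omega(\ell^2)$, and $q_1\le Q^{-3}$ throughout. The last phase ends at a time $\tau\le J\sqrt T\le T$.

If the expected calibration error at the end of some phase exceeds $\ell^K$, Lemma A.3 finishes the proof. So assume otherwise.

*Stray forecasts are rare.* For any phase, any set $W$ of forecasts, and any $j$, our assumption gives

$$\Big|\mathbb E\sum_{t\text{ in the phase}}(q_{t,j}-p_{t,j})\mathbf 1\{p_t\in W\}\Big|\le2\ell^K. \tag{11}$$

Indeed, the corresponding sum of $\mathbf 1\{y_t=j\}-p_{t,j}$ is bounded by the sum of the calibration errors at the two ends of the phase.

In phase $c$, take $W=\{v:\log v_j>c_j+2\Lambda\}$ or $W=\{v:\log v_j<c_j-2\Lambda\}$. On either set, $q_{t,j}-p_{t,j}$ has a fixed sign and magnitude $\Omega(1/Q)$. Let $N_1$ count the rounds, over all phases, with $p_t$ outside the current $B_c$. Then (11) gives $\mathbb E[N_1]=O(J\ell^KQ)$.

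Similarly, let $N_2$ count the rounds with $p_{t,1}>Q^{-2}$. On these rounds $p_{t,1}-q_{t,1}\ge Q^{-2}/2$, so $\mathbb E[N_2]=O(J\ell^KQ^2)$.

Call a round *stray* if $p_t$ is outside the current $A_c$. Let $Y$ count the stray rounds with $y_t=1$. Then $\mathbb E[Y]\le Q^{-3}\,\mathbb E[N_1+N_2]=o(1)$.

*The errors add.* Let $R^c(v)$ be the first coordinate of the residual accumulated at $v$ during phase $c$. By the triangle inequality,

$$\sum_c\widetilde{\mathcal E}_c\le\sum_c\sum_{v\in A_c}|R^c(v)|+Y.$$

A round of another phase that forecasts in $A_c$ is stray and is counted by $N_1$. It changes a first coordinate by at most $\mathbf 1\{y_t=1\}+Q^{-2}$. Therefore

$$\mathcal E_\tau\ge\sum_c\widetilde{\mathcal E}_c-2Y-Q^{-2}N_1.$$

The right side has mean $\Omega(J\ell^2)-o(1)=\Omega(\log^KT)$. Apply Lemma A.3. ∎

**Proof of Theorem 4.1(c).** Choose an admissible $A$ and a vector $c$ with $c^\top A=0$ and $\|c\|_\infty=1$. Draw uniform labels, and draw $h$ from the corresponding row of $A$, with covariates carrying no further information. Then $c_{y_t}$ has mean zero given the past, $x_t$ and $p_t$. Also $\mathbb E[c_{y_t}^2]\ge1/K$.

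Let $I_t=\mathbf 1\{\langle c,p_t\rangle\le0\}$ and $Z=\sum_{t\le T}c_{y_t}I_t$. Replacing $c$ by $-c$ if necessary, we may assume $\mathbb E[Z^2]\ge T/(2K)$. Since $Z$ is a sum of bounded martingale differences, $\mathbb E[Z]=0$ and $\mathbb E[Z^4]=O(T^2)$. Hölder's inequality gives

$$\mathbb E|Z|\ge\mathbb E[Z^2]^{3/2}/\mathbb E[Z^4]^{1/2}=\Omega(\sqrt T).$$

Finally, $\mathcal E_T\ge\sum_{t\le T}\langle c,e_{y_t}-p_t\rangle I_t\ge Z$. Hence $\mathbb E[\mathcal E_T]\ge\mathbb E[\max(Z,0)]=\tfrac12\mathbb E|Z|=\Omega(\sqrt T)$. ∎
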